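# Causal Discovery from Candidate Graphs: Optimal Numbers of Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge about a causal system can be given as a set of $m$ candidate graphs. Blondel's ALCAM algorithm finds the true candidate with up to $m-1$ single-valued interventions, followed by conditional independence tests that may need further interventions on all values of a variable. Blondel asked whether $O(\log m)$ interventions could suffice.

We answer this question with matching upper and lower bounds for generic models. Without restrictions, the worst case is exactly $2(m-1)$ single-valued interventions. Without hidden confounders it is $\log\log m+O(1)$. With at most $h\ge1$ confounded pairs it is $\Theta(\min\{m,h+\log m\})$. When each variable is confounded with at most $\delta\ge1$ others it is $\Theta(\min\{m,\delta^2+\delta\log m\})$. Our algorithms find the entire graph and never set a variable to more than one value. Their bounds do not depend on the number of variables, their domains, or the density of directed edges.

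## 1 Introduction

### 1.1 Discovery of Causal Relations

An experimenter rarely starts from nothing. Earlier data and expert opinion leave a number of possible explanations, and experiments serve to choose among them. We would like to know how the number of experiments depends on the number of explanations.

Blondel (2023) formalizes this as follows. We receive a set $\mathcal G$ of causal graphs that contains the *true* graph $G^\star$, together with the observational distribution. An oracle returns the exact distribution under any single-valued intervention $do(X=x)$.

Blondel's main discovery theorem bounds the work of ALCAM by $|\mathcal G|-|\mathcal G_q|$ such interventions, where $\mathcal G_q$ consists of the candidates that do-calculus predictions cannot tell from $G^\star$. To this it adds a conditional independence test for each edge or hidden confounder still in dispute. A bound of $O(\log|\mathcal G|)$ is proposed there as future work.

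### 1.2 Contributions

The *pattern* of a graph is its set of bidirected edges. Logarithms are in base 2. For sets of at most $m\ge2$ candidates, Theorems 13 and 22 give the following worst-case numbers of single-valued interventions.

| Restriction on the candidates | Number of interventions |
|---|---|
| None | exactly $2(m-1)$ |
| No hidden confounders | between $\lfloor\log\log m\rfloor-1$ and $\lceil\log\log m\rceil+2$ |
| At most $h\ge1$ bidirected edges each, and at most $p\le m$ patterns in all | $\Theta(\min\{m,\ h+\log p+\log\log m\})$ |
| At most $\delta\ge1$ bidirected edges at each variable | $\Theta(\min\{m,\ \delta^2+\delta\log m\})$ |

In more detail:

- The proposed logarithmic bound is false in general. It holds whenever the true graph has $O(\log m)$ bidirected edges, and whenever $\delta$ is bounded.
- The counts cover the whole discovery process. Hedges, which force ALCAM into its second phase, need no separate treatment.
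- The upper bounds use one value per variable, which may be prescribed in advance. The lower bounds allow adaptive use of all values and arbitrary use of the returned distributions.

To give a simple example, take variables $1,\dots,m+1$ with all edges $i\to j$ for $i<j$, and with every pair confounded. The candidates are this graph and the graphs obtained by deleting one edge $1\to j$, $j\ge3$. To examine $1\to j$ we must fix $2,\dots,j-1$ and leave $j$ free, so no intervention serves two values of $j$. One such intervention has nothing to be compared with, so each $j$ takes two. Section 5 makes this argument rigorous.

As in Blondel's setting, the oracle is exact and computation is free. We count interventions and do not treat ALCAM's general cost functions. Our interventions may fix many variables, and they observe all the others.

## 2 Background and Previous Work

### 2.1 Causal Models

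**Definition 1 (Causal Model).** A *structure* consists of a DAG on observed variables $V$, and of independent hidden variables, each with a set of children in $V$. Every variable has a finite domain with at least two values. A *model* adds strictly positive distributions for the hidden variables and strictly positive tables $P(x_v\mid x_{Pa(v)},u_v)$, where $u_v$ lists the hidden parents of $v$. The *causal graph* is the DAG together with an edge $a\leftrightarrow b$ whenever $a$ and $b$ share a hidden parent.

For $W\subseteq V$ and an assignment $x$ to $V$, put
$$Q[W](x)=P(x_W\mid do(x_{V\setminus W}))=\sum_uP(u)\prod_{v\in W}P(x_v\mid x_{Pa(v)},u_v).$$

Some assumption is needed to tell a graph from its subgraphs. Blondel assumes faithfulness and the absence of certain exact cancellations. We use the following condition.

**Definition 2 (Generic Model).** A model is *generic* if every polynomial equation with integer coefficients in the numbers $Q[W](x)$ that holds in it also holds in all models with the same structure.

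There are countably many such equations, and a nonzero polynomial vanishes on a null set. Hence almost every model of every structure is generic. Our algorithms use the condition only for the finitely many equations they test.

**Definition 3 (Strategy).** A *strategy* receives the observational distribution and performs interventions $do(X=x)$, each of which returns the distribution of the *free* variables $V\setminus X$. Its decisions are deterministic Borel functions of the previous answers. It *identifies $\mathcal G$ with $t$ interventions* if, for almost every model of every structure with graph in $\mathcal G$, it names that graph after at most $t$ interventions.

### 2.2 Discovery with Interventions, without Hidden Confounders

For $n$ variables, about $\log n$ randomized experiments are necessary and sufficient (Eberhardt, Glymour and Scheines, 2005). Hauser and Bühlmann (2014) replace $n$ by the clique number of the undirected part of the essential graph, using a colouring. Hu, Li and Vetta (2014) choose targets at random and obtain $\Theta(\log\log n)$ experiments in expectation.

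These bounds do not depend on the size of a candidate set. Our bound is deterministic and depends only on that size. Lemma 8 borrows the random target and the colouring, and Lemma 21 adapts the halving adversary of Eberhardt et al.

### 2.3 Discovery with Interventions, with Hidden Confounders

Methods based on independence tests may need a number of experiments linear in $n$ (Eberhardt, 2007; Addanki et al., 2020). Kocaoglu, Shanmugam and Bareinboim (2017) use $O(d\log^2n+d^2\log n)$ experiments when the directed graph has degree $d$. Xu and Zhang (2025) give designs that also allow cycles. In these works an experiment randomizes its targets, so it can comprise exponentially many single-valued interventions. Acharya et al. (2018) count single-valued interventions for testing and learning causal models, with bounds exponential in the in-degree and the C-component size.

We use several earlier ideas:

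- The tests rest on the factorization of Tian and Pearl (2002) and the do-see comparison of Kocaoglu et al.
- Lemma 12 uses induced matchings as in Kocaoglu et al., and random covering sets as in Acharya et al. The latter also base a lower bound on random bipartite graphs.
- Our cut test acts as a bipartite independent set query (Beame et al., 2018), and the majority vote in Lemma 11 comes from the halving algorithm (Littlestone, 1988).
- Lemma 15 follows Evans (2018) in linearizing a hidden-variable model at the uniform distribution.

## 3 Distinguishability of Causal Graphs

### 3.1 Notation and Basic Lemmas

In Sections 3 and 4 the true model is generic. We use the following notation:

- $0$: one arbitrary, fixed value of each variable;
- $P_W$: the distribution of $W$ under the *knockout* $do(V\setminus W=0)$, so that $P_W(x_W)=Q[W](x_W,0)$;
- $H^\star$: the pattern of $G^\star$, viewed as an undirected graph;
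- $N_H(B)$: the set of variables with an $H$-neighbour in $B$;
- a *cut* $(A,B)$: a pair of disjoint sets of variables. A pattern *crosses* the cut if it has an edge between $A$ and $B$.

**Lemma 4 (Factorization).**

1. If $H^\star$ does not cross $(A,B)$, then $Q[A\cup B]=Q[A]\,Q[B]$.
2. If $v\in W$ has no child in $W$, then $\sum_{x_v}Q[W]=Q[W\setminus v]$.

Both statements hold without genericity.

*Proof:* In 1, the two products involve disjoint sets of independent hidden variables. In 2, $x_v$ occurs only in the table of $v$, which sums to one. ∎

For each edge $f$ of $G^\star$, with endpoints $a,b$, we define a *one-edge model* on the true structure.

- If $f$ is $a\to b$, then $b=0$ has probability $2/3$ when $a=0$, and $1/3$ otherwise.
- If $f$ is $a\leftrightarrow b$, fix a common hidden parent and one of its values. Each of $a=0$ and $b=0$ has probability $2/3$ at that value, and $1/3$ otherwise.

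The remaining mass is spread evenly, and all other tables are uniform. By genericity, **an equation that fails in a one-edge model fails in the true model**. This includes equations between conditional probabilities, after clearing their positive denominators.

**Lemma 5 (Tests for Edges and Hidden Confounders).**

1. *Cut test.* $P_{A\cup B}(0)=P_A(0)P_B(0)$ iff $H^\star$ does not cross $(A,B)$.
2. *Edge test.* $P_{\{a,b\}}(b=0)=P_{\{b\}}(0)$ iff $a\to b\notin G^\star$.
3. *Parent test.* Let $a,b\in W$ be distinct, and let $b$ have no $H^\star$-neighbour in $W$. The function $y\mapsto P_W(y,b=0)/P_{W\setminus b}(y)$ does not depend on $y_a$ iff $a\to b\notin G^\star$.

*Proof:* The "if" parts of 1 and 2 are Lemma 4. In 3, Lemma 4 shows that the ratio is $Q[\{b\}]$ at $x_b=0$, which depends only on the parents of $b$. Conversely, if an edge of the kind in question is present, the condition fails in its one-edge model. ∎

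We use two classical results. For any DAG with finite domains of size at least two, almost all tables give a distribution whose conditional independences are exactly the d-separations (Meek, 1995). Two DAGs have the same d-separations iff they have the same adjacencies and unshielded colliders (Verma and Pearl, 1990).

**Lemma 6 (Faithfulness).** If $W$ contains no edge of $H^\star$, the conditional independences of $P_W$ are exactly the d-separations of $G^\star[W]$.

*Proof:* By Lemma 4, $P_W$ factorizes along $G^\star[W]$. Every choice of positive tables for this DAG arises from some model on the true structure. Apply Meek's theorem and genericity. ∎

**Lemma 7 (Distinguishability of Two Candidates).** Given two different candidates, two knockouts suffice to exhibit one of them that is not $G^\star$.

*Proof:* If they differ in a directed edge, use the edge test. Otherwise they differ in some $a\leftrightarrow b$, and we may name the endpoints so that neither contains $b\to a$. Test whether
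$$P_{\{a,b\}}(0,0)=P_{\{a,b\}}(a=0)\,P_{\{b\}}(0).$$
If either candidate is true, then $P_{\{a,b\}}(a=0)=P_{\{a\}}(0)$ and this is the cut test. Equality therefore excludes the candidate with $a\leftrightarrow b$, and inequality excludes the other. ∎

### 3.2 Structure of the Argument

Lemma 7 gives the linear bound. To do better, we first treat graphs without hidden confounders. When there are few confounders, we find them with cut tests and reduce to that case. When there are many, but few at each variable, we find a sparse graph that contains them and then run many tests in parallel.

## 4 Active Learning of Causal Graphs

### 4.1 Candidates without Hidden Confounders

**Lemma 8 (Orientation).** Let $R\subseteq V$ contain no edge of $H^\star$. Given $P_R$, we can find $G^\star[R]$ with $\lceil\log\log m\rceil+2$ further knockouts.

*Proof:* Restrict the directed parts of the candidates to $R$. By Lemma 6 we may keep only the DAGs with the same adjacencies and unshielded colliders as $G^\star[R]$.

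To *probe* $S\subseteq R$, obtain $P_{R\setminus S}$ and keep the DAGs $D$ for which
$$P_{R\setminus S}(x_{R\setminus S})=\prod_{v\in R\setminus S}P_R(x_v\mid x_{Pa_D(v)})\qquad\text{whenever }x_S=0.$$
The true DAG is kept. Suppose that $D$ reverses a true edge $a\to b$ with exactly one endpoint in $S$, and consider the one-edge model of $a\to b$.

- If $a\in S$, the two sides give the event $b=0$ the probabilities $P(b=0\mid a=0)$ and $P(b=0)$.
- If $b\in S$, they give the event $a=0$ the probabilities $P(a=0)$ and $P(a=0\mid b=0)$.

In both cases these differ, so $D$ is discarded. Thus all survivors agree with the true DAG on every edge between $S$ and $R\setminus S$.

*The first probe.* The *difference graph* of two DAGs consists of the edges they orient differently. Let $r=\lceil2\log m\rceil$. For each pair of DAGs whose difference graph has a component with more than $r$ vertices, fix one such component. A uniformly random $S$ fails to split it with probability at most $2^{-r}\le m^{-2}$. Hence some $S$ splits all the fixed components, and we probe it. Afterwards, every component of the difference graph of two survivors has at most $r$ vertices.

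*The remaining probes.* Fix a survivor $D_0$, and let $F$ be the set of its edges that some survivor reverses. Let $u_1,\dots,u_k$ be the tails of the edges of $F$ into a vertex $v$, in a topological order of $D_0$. Let the survivor $D$ reverse $u_1\to v$.

For $i\ge2$, the vertices $u_1,u_i$ are adjacent, since otherwise $u_1\to v\leftarrow u_i$ would be an unshielded collider. So $D_0$ contains $u_1\to u_i\to v$. Since $D$ is acyclic, it reverses one of these two edges. Therefore $v,u_1,\dots,u_k$ lie in one component of the difference graph of $D_0$ and $D$, and $k\le r-1$.

Greedy colouring in topological order now properly colours $F$ with $r$ colours. Write the colours in binary and, for each digit, probe the set of vertices in which that digit is 1. Every edge of $F$ is split by some probe, so only the true DAG survives. The number of probes is $1+\lceil\log r\rceil=2+\lceil\log\log m\rceil$. ∎

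### 4.2 Few Hidden Confounders

We maintain the set $\mathcal H$ of candidate patterns consistent with all cut tests so far. A test is *positive* if $H^\star$ crosses the cut. Each test costs at most three knockouts.

We will use the following *splitting step*. Suppose that more than $\tau$ patterns cross a cut. Divide one side in two, keep the sub-cut crossed by more patterns, and repeat. Each division retains at least half of the crossing patterns. We therefore reach either a cut whose count lies in $(\tau/2,\tau]$, or a single pair whose count exceeds $\tau$.

---
**Function FindPattern**

INPUT: the set $\mathcal H$ of the $p$ candidate patterns.

OUTPUT: $H^\star$.

Let $w$ denote the fraction of the current $\mathcal H$ that crosses a cut, and let $K$ be the set of edges common to all current patterns. While $|\mathcal H|>1$, test a cut of the first available kind and update $\mathcal H$:

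1. a cut with $1/3\le w\le2/3$;
2. a single pair with $2/3<w<1$;
3. a cut $(\{v\},\,V\setminus(N_K(v)\cup\{v\}))$ with $w>0$, where $v$ is an endpoint of an edge of $K$.
---

**Lemma 9 (Finding the Hidden Confounders).** If $H^\star$ has $h$ edges, FindPattern finds it with at most $9h+6\log p$ knockouts.

*Proof:* Suppose that kinds 1 and 2 are unavailable. The splitting step with $\tau=2|\mathcal H|/3$ shows that every cut not crossed by $K$ has $w<1/3$.

We claim that kind 3 is then available. Otherwise, all edges outside $K$ of all current patterns avoid the endpoints of $K$. Split the other vertices in two at random. Each pattern other than $K$ crosses this cut with probability at least $1/2$. If $|\mathcal H|\ge3$, some such cut has $w\ge1/3$, a contradiction. If $|\mathcal H|=2$, some pair has $w=1/2$, again a contradiction.

A positive test of kind 2 adds an edge of $H^\star$ to $K$, which happens at most $h$ times. A negative test of kind 3 determines all edges at $v$, which happens at most $2h$ times. Every other test multiplies $|\mathcal H|$ by at most $2/3$. There are thus at most $3h+2\log p$ tests. ∎

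**Lemma 10 (Finding the Edges).** Given $H^\star$ with $h$ edges, we can find $G^\star$ with $10h+\lceil\log\log m\rceil+2$ knockouts.

*Proof:* Let $Z$ be the set of endpoints of $H^\star$, so that $|Z|\le2h$, and let $R=V\setminus Z$.

1. Edge tests find the directed edges within confounded pairs. They use $h$ pairs and at most $2h$ singletons as free sets.
2. For $v\in Z$, the parent test with $W=V\setminus N_{H^\star}(v)$ finds all other parents of $v$. This takes at most $4h$ knockouts.
3. For $v\in Z$, Lemma 6 applied to $R\cup\{v\}$ gives the vertices of $R$ adjacent to $v$. Those that are not parents are children. This takes at most $2h$ knockouts.
4. Obtain $P_R$, which is already known if $h=0$, and apply Lemma 8. ∎

### 4.3 Few Hidden Confounders per Variable

Suppose that all candidate patterns have maximum degree at most $\delta\ge1$.

Let $J$ be a graph of maximum degree less than $2\delta$. Let $B$ contain each vertex independently with probability $1/(8\delta)$. For distinct $a,b$ that are not adjacent in $J$,
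$$\Pr\big[b\in B,\ B\cap(\{a\}\cup N_J(\{a,b\}))=\emptyset\big]\ \ge\ \frac1{8\delta}\Big(1-\frac{4\delta}{8\delta}\Big)=\frac1{16\delta}.\tag{1}$$

**Lemma 11 (Covering the Hidden Confounders).** With $O(\delta\log m)$ knockouts we can find a graph $J\supseteq H^\star$ of maximum degree less than $2\delta$.

*Proof:* We work in rounds. If a round starts with $L$ patterns, let $J$ consist of the edges that occur in more than $L/2$ of them. Its degrees are less than $2\delta$. During the round, let $\mathcal O$ be the set of current patterns not contained in $J$. If $\mathcal O$ is empty, return $J$.

Otherwise consider the random cut $(B,\,V\setminus(B\cup N_J(B)))$. It is never crossed by $J$, and by (1) some outcome is crossed by at least $|\mathcal O|/(16\delta)$ patterns. If more than $L/2$ patterns cross it, apply the splitting step with $\tau=L/2$. No pair outside $J$ has count above $L/2$, so the resulting count lies in $(L/4,L/2]$. In either case the count is between $|\mathcal O|/(16\delta)$ and $L/2$, and only members of $\mathcal O$ cross the cut.

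Test this cut. After a negative answer, continue the round. After a positive answer, start a new round.

A positive answer leaves at most $L/2$ patterns, so there are at most $\log m$ positive answers. After $q$ negative answers in a round, $|\mathcal O|\le L\exp(-q/(16\delta))$, and the next round starts from a subset of $\mathcal O$. Multiplying these bounds over the rounds shows that there are at most $1+16\delta\ln m$ negative answers in all. ∎

The causal order is still unknown. We avoid learning it by letting each candidate evaluate the data in its own order.

**Lemma 12 (Selecting the Graph).** Given $J$ as in Lemma 11, we can find $G^\star$ with $O(\delta^2+\delta\log m)$ knockouts.

*Proof:* Discard the candidates whose pattern is not contained in $J$. For each ordered pair of remaining candidates with $G\not\subseteq G'$, choose a directed or bidirected edge of $G$ that is absent from $G'$. Let $\Lambda$ be the set of chosen edges, so that $|\Lambda|\le m^2$.

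*The knockouts.* We obtain $P_W$ for a family of sets $W$ with two properties:

(a) Every vertex, and every edge of $J$, is a component of some $J[W]$.

(b) For each $a\to b$ in $\Lambda$ with $ab\notin J$, there are sets $W^+\ni a$ and $W^-\not\ni a$ such that $\{b\}$ is a component of both $J[W^+]$ and $J[W^-]$.

For (a), greedily partition the vertices into at most $2\delta$ independent sets, and the edges into at most $8\delta^2$ induced matchings. Take the corresponding vertex sets.

For (b), take $V\setminus N_J(B)$ and delete each vertex independently with probability $1/2$. By (1), this set meets any one of the at most $2m^2$ requirements with probability at least $1/(64\delta)$. By the union bound, some family of $O(\delta\log m)$ such sets meets them all.

*The tests.* For a linear order $\prec$ on $V$ and a component $C$ of $J[W]$, put
$$\widehat Q^{\prec}_{W,C}(x_W)=\prod_{v\in C}P_W\big(x_v\mid x_u:u\in W,\ u\prec v\big).$$
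Suppose that $\prec$ is a topological order of $G^\star$, and let $I$ be the initial segment of $W$ ending at $v$. By Lemma 4, the factor of $v$ is $Q[I]/Q[I\setminus v]=Q[I\cap C]/Q[(I\cap C)\setminus v]$. The product telescopes, and so
$$\widehat Q^{\prec}_{W,C}(x_W)=Q[C](x_W,0).\tag{2}$$

For $f\in\Lambda$ with endpoints $a,b$, define a condition $T(f,\prec)$.

- If $ab\in J$, take the edge test or cut test for $f$. Replace each $P_C$ in it by $\widehat Q^\prec_{W,C}$, where $W$ comes from (a) and all coordinates outside $C$ are 0.
- If $ab\notin J$, then $f$ is directed, say $a\to b$. The condition is that $\widehat Q^\prec_{W^+,\{b\}}=\widehat Q^\prec_{W^-,\{b\}}$ for every $x_a$, with all other coordinates 0.

These conditions have two properties.

(i) *If $f\notin G^\star$ and $\prec$ is a topological order of $G^\star$, then $T(f,\prec)$ holds.* This follows from (2) and Lemma 4.

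(ii) *If $f\in G^\star$, then $T(f,\prec)$ fails for every order.* It suffices to check this in the one-edge model of $f$, where every variable other than $a,b$ is independent of all the rest. If $ab\in J$, the replacement for $P_C$ equals $P_C$ in any order, so the test fails. If $ab\notin J$, the right side is $P(b=0\mid a=0)$. The left side is $P(b=0\mid x_a)$ or $P(b=0)$, depending on the order, and both differ from the right side when $x_a\ne0$.

*The selection.* Fix a topological order $\prec_G$ of each candidate $G$. Keep $G$ if, for every $f\in\Lambda$, the condition $T(f,\prec_G)$ fails exactly when $f\in G$. By (i) and (ii), $G^\star$ is kept.

Let $G\ne G^\star$. If $G^\star\not\subseteq G$, then $\Lambda$ contains an edge of $G^\star$ absent from $G$, and (ii) discards $G$. If $G^\star\subsetneq G$, then $\prec_G$ is a topological order of $G^\star$. Moreover $\Lambda$ contains an edge of $G$ absent from $G^\star$, so (i) discards $G$. ∎

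### 4.4 Number of Interventions

**Theorem 13 (Upper Bounds).** Let $\mathcal G$ be any set of at most $m\ge2$ candidates that contains the graph $G^\star$ of a generic model. Using knockouts only, $G^\star$ can be found within each of the following numbers of interventions:

1. $2(m-1)$.
2. $19h+6\log p+\lceil\log\log m\rceil+2$, where $p\le m$ is the number of patterns in $\mathcal G$, and $h$ is the number of bidirected edges of $G^\star$. The value of $h$ need not be known.
3. $O(\delta^2+\delta\log m)$, if all patterns have maximum degree at most $\delta\ge1$.

*Proof:* For 1, apply Lemma 7 until one candidate remains. For 2, use Lemmas 9 and 10. For 3, use Lemmas 11 and 12. ∎

## 5 Limits of Active Learning

In this section all observed variables take the values $\pm1$, and each hidden variable has exactly two children. A strategy may fail on a null set of models, so we must make it fail on a set of positive measure.

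### 5.1 What an Intervention Reveals

**Lemma 14 (Null Sets).** Let $\varphi$ be a smooth map from an open set $\Theta$ of a Euclidean space to $\mathbb R^k$. If a Borel set $S\subseteq\varphi(\Theta)$ has positive measure, then so has $\varphi^{-1}(S)$.

*Proof:* By Sard's theorem, almost every point of $S$ is the image of a point where $\varphi$ is a submersion. Such points are covered by countably many charts in which $\varphi$ projects a box onto a box. The image of one chart meets $S$ in positive measure, and Fubini's theorem applies in that chart. ∎

Let $V=[n]=\{1,\dots,n\}$. For a pattern $H$, let $K_H$ have the bidirected edges $H$ and all directed edges $i\to j$ with $i<j$. Let $K_H^{ab}$ be $K_H$ without the directed edge $a\to b$.

An *index* is a pair $(D,x)$, where $D$ is nonempty and connected in $H$, and $x\in\{\pm1\}^{j-1}$ for $j=\max D$. Every model of $K_H$ or $K_H^{ab}$ has *coordinates*
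$$z(D,x)=\frac{\sum_{x_j}x_j\,Q[D](x,x_j)}{Q[D\setminus j](x)}.$$
These are smooth functions of the parameters of the model.

Let an intervention have free set $W$. For $j\in W$, let $D_j$ be the component of $j$ in $H[W\cap[j]]$. By Lemma 4, the answer to the intervention is
$$Q[W](x)=\prod_{j\in W}\frac{Q[W\cap[j]](x)}{Q[W\cap[j-1]](x)}=\prod_{j\in W}\frac{1+x_j\,z(D_j,x_{<j})}2,\tag{3}$$
where $x$ ranges over the assignments that agree with the intervention. We say that the intervention *reveals* the indices occurring in (3). Its answer depends only on their coordinates.

A set $I$ of indices is *unconstrained in $G$* if the models of some structure with graph $G$ realize all values of $z_I$ in a neighbourhood of $0$.

Write $x^a$ for $x$ with coordinate $a$ flipped. The indices $(D,x)$ and $(D,x^a)$ are *$ab$-twins* if $\max D=b$ and $D$ has no element strictly between $a$ and $b$.

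**Lemma 15 (Unconstrained Coordinates).** The set of all indices is unconstrained in $K_H$. A set $I$ is unconstrained in $K_H^{ab}$ in each of the following cases:

1. $I$ contains no pair of $ab$-twins.
2. The only such pair in $I$ is $(\{a,b\},x),(\{a,b\},x^a)$, and $I$ contains neither $(\{b\},x)$ nor $(\{b\},x^a)$.

*Proof:* Let $G$ be the graph in question. For each index $\iota=(B,y)$, choose a spanning tree of $H[B]$ and place a new independent uniform sign on each of its edges. The hidden variable of an edge of $H$ is the tuple of all signs placed on it. For $v\in B$, let $\xi_{\iota v}$ be the product of the signs of $\iota$ at $v$. The empty product is 1.

Let $1/\eta$ be twice the number of indices, and take parameters $|\lambda(\iota)|<\eta^n$. Put $c_{\iota v}=\eta$ for $v\in B$ with $v\ne\max B$, and $c_{\iota v}=\lambda(\iota)/\eta^{|B|-1}$ for $v=\max B$. Give $v$ the table $(1+x_vf_v)/2$, where
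$$f_v=\sum_{\substack{\iota=(B,y):\ v\in B,\\ y=x\text{ on }Pa_G(v)}}c_{\iota v}\,\xi_{\iota v}.$$
Since $|f_v|\le1/2$, this is a model with graph $G$, and its structure does not depend on $\lambda$.

Expand $\mathbb E\prod_{v\in A}f_v$. The product of $\xi_{\iota v}$ over all of $B$ is 1. Over a nonempty proper subset of $B$ it has mean zero, because some tree edge leaves the subset. Hence the surviving terms correspond to collections of indices $(B,y)$ whose sets $B$ partition $A$, and for which $y=x$ on all parents of members of $B$. Each such term is the product of the corresponding $\lambda(B,y)$.

The parents of the members of $B$ cover all variables before $\max B$, with one exception. In $K_H^{ab}$ they miss $a$ when $\max B=b$ and $B$ has no element strictly between $a$ and $b$. For $j=\max D$ we therefore obtain
$$z(D,x)=\frac{\mathbb E\big[f_j\prod_{v\in D\setminus j}(1+x_vf_v)\big]}{\mathbb E\prod_{v\in D\setminus j}(1+x_vf_v)}=\sum_{(B,y)}\Big(\prod_{v\in B\setminus j}x_v\Big)\lambda(B,y)+O(|\lambda|^2).\tag{4}$$
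The sum is over the indices $(B,x)$ with $j\in B\subseteq D$ and, when $G=K_H^{ab}$, their $ab$-twins.

For $K_H$ (with $I$ the set of all indices), and in case 1, set $\lambda=0$ outside $I$. Order $I$ by $|D|$. By (4), the Jacobian of $z_I$ with respect to $\lambda_I$ at $0$ is triangular with diagonal entries $\pm1$. The inverse function theorem gives the claim.

In case 2, use the parameter $\lambda(\{b\},x)$ in place of $\lambda(\{a,b\},x^a)$. The two twin coordinates have linear parts $\lambda(\{b\},x)\pm\lambda(\{a,b\},x)$, which form an invertible block and involve no other parameter in use. The other coordinates remain triangular in their own parameters. The Jacobian is again invertible. ∎

For a set $F$ of directed edges of $K_H$, define the candidate set
$$\mathcal G(H,F)=\{K_H\}\cup\{K_H^{ab}:a\to b\in F\}.$$
It has only one pattern.

**Lemma 16 (Excluding a Candidate).** Suppose that a strategy identifies $\mathcal G(H,F)$ with $t$ interventions. Then there is a list of at most $t$ interventions with the following property. The set $I$ of indices revealed by them and by the empty intervention is not unconstrained in any $K_H^{ab}$ with $a\to b\in F$. In particular, $I$ contains $ab$-twins for every edge of $F$.

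*Proof:* There are finitely many index sets and candidates. Choose $\varepsilon>0$ so that $(-\varepsilon,\varepsilon)^I$ is realized whenever $I$ is unconstrained in a candidate.

For $z$ in the cube over all indices, run the strategy on the answers (3). By Lemmas 14 and 15, for almost every $z$ it names $K_H$ within $t$ interventions. There are finitely many possible lists, so one list is performed, with output $K_H$, on a set of positive measure. Let $I$ be the corresponding set of revealed indices. Membership in that set depends only on $z_I$, so it is a condition $z_I\in S$ for a set $S$ of positive measure.

If $I$ were unconstrained in $K_H^{ab}$, Lemma 14 would give a set of models of $K_H^{ab}$ of positive measure with $z_I\in S$. On these the strategy would name $K_H$, a contradiction. The last statement follows from case 1 of Lemma 15. ∎

### 5.2 Candidates with Known Hidden Confounders

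**Lemma 17 (The Unrestricted Case).** Some set of $m$ candidates requires $2(m-1)$ interventions.

*Proof:* Let $H$ be complete on $[m+1]$, let $F=\{1\to j:3\le j\le m+1\}$, and take the list from Lemma 16. The *type* of an intervention is its first free variable after 1, if there is one. The empty intervention has type 2.

Since $D_j=W\cap[j]$, only interventions of type $j$ reveal indices that have a $1j$-twin. Suppose that for some $j\ge3$ the list has at most one intervention of type $j$. If it has none, or if that intervention fixes variable 1, case 1 of Lemma 15 applies. If variable 1 is free, case 2 applies. Either contradicts Lemma 16. Each of the $m-1$ types therefore occurs at least twice. ∎

**Lemma 18 (A Confounded Clique).** For $1\le k\le s^2$, some set of $k+1$ candidates on $2s$ variables, with one pattern, requires at least $(k-1)/2$ interventions.

*Proof:* Let $H$ be complete, and let $F$ consist of $k$ edges $a\to b$ with $a\le s<b$. Take the list from Lemma 16, add the empty intervention, and write each intervention as a word over $\{+1,-1,\text{free}\}$. Its *type* is now its first free variable after $s$.

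For each $a\to b\in F$, twins are revealed by two interventions, possibly equal. Both have type $b$ and the same free variables in $[b]$. There are two possibilities.

- The variable $a$ is free. It is then the last free variable before $b$. Each intervention accounts for at most one edge in this way.
- The variable $a$ is fixed. The two words then first differ at position $a$. Among $q\ge1$ words there are at most $q-1$ positions of first difference, since each such position occurs between neighbours in lexicographic order.

Summing over the types gives $k\le(t+1)+t$. ∎

**Lemma 19 (Bounded Degree).** If $m\ge(2\delta)^{20}$, some set of at most $m$ candidates, with one pattern of maximum degree at most $\delta$, requires $\Omega(\delta\log m)$ interventions.

*Proof:* Let $d=\lceil\delta/2\rceil$, and let $s$ be the largest multiple of $d$ with $s^2<m$. Then $s\ge\sqrt m/2\ge2^9d^{10}$. Call $1,\dots,s$ *sources* and $s+1,\dots,2s$ *targets*, and divide the targets into fixed groups of size $d$.

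For bijections $\pi_1,\dots,\pi_d$ from targets to sources, let $H_\pi$ make each group a clique and join each target $b$ to every $\pi_i(b)$. Its degrees are at most $2d-1\le\delta$. Let $F$ contain all $s^2$ directed edges from sources to targets.

Suppose that $t$ interventions suffice for every $\mathcal G(H_\pi,F)$. For each $\pi$, take the list from Lemma 16 and pad it with empty interventions to length $T=t+1$. There are at most $3^{2sT}$ lists. We bound the number of tuples $\pi$ that one list can serve.

Call a source *toggled* if two interventions fix it to different values and agree on every other source that both fix. At most $T^2$ sources are toggled. For a target $b$, let $\mathcal E_b$ be the set of entries of the list in which $b$ is the first free member of its group. Then
$$\sum_b|\mathcal E_b|\le Ts/d.$$

Let $a$ be a source that is not toggled. One of the two interventions revealing $ab$-twins must leave $a$ free. In that intervention $b$ is free and every $H_\pi$-neighbour of $b$ strictly between $a$ and $b$ is fixed. In particular, it belongs to $\mathcal E_b$.

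Now let $c=\pi_i(b)$. For every non-toggled $a<c$, some entry of $\mathcal E_b$ leaves $a$ free and fixes $c$. Thus $c$ is either toggled, or is the first non-toggled source with its particular sequence of free and fixed states on $\mathcal E_b$. The list therefore leaves at most
$$T^2+2^{|\mathcal E_b|}\le2T^2\,2^{|\mathcal E_b|}$$
possibilities for $\pi_i(b)$. Multiplying over $i$ and $b$, and summing over lists,
$$(s/3)^{sd}\le(s!)^d\le3^{2sT}(2T^2)^{sd}\,2^{Ts}.$$
Hence $T\log18\ge d\log\big(s/(6T^2)\big)$. If $T\le s^{1/4}$, this gives $T=\Omega(d\log s)$. Otherwise $T>s^{1/4}\ge ds^{1/8}=\Omega(d\log s)$.

Finally $t\ge1$: the empty intervention alone toggles nothing and fixes nothing, whereas some $\pi_i(b)$ exceeds 1. So $t\ge T/2=\Omega(\delta\log m)$. ∎

### 5.3 Unknown Hidden Confounders and Unknown Order

**Lemma 20 (One Hidden Confounder).** Some set of $p$ candidates, each with one bidirected edge, requires at least $\log p$ interventions.

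*Proof:* Let $n=p+1$ and $H_i=\{i\leftrightarrow n\}$, and take the candidates $K_{H_1},\dots,K_{H_p}$. The indices for $H_i$ are the $(\{j\},x)$ and the $(\{i,n\},x)$. Identify the latter across all $i$. By Lemma 15, one small cube of coordinates is realized by every candidate. By Lemma 14, a strategy succeeds on all $p$ candidates at some point of this cube.

Fix that point. By (3), the answer to an intervention depends on $i$ only through whether variable $i$ is free. So all candidates have the same observational distribution, and every intervention has at most two possible answers. Hence $2^t\ge p$. ∎

**Lemma 21 (No Hidden Confounders).** For $k\ge1$, some set of $\prod_{i=1}^k\binom{2^i}{2^{i-1}}\le2^{2^{k+1}}$ DAGs requires at least $k$ interventions.

*Proof:* Let $|V|=2^k$. For every chain $V=T_0\supset T_1\supset\dots\supset T_k$ with $|T_i|=2^{k-i}$, order the variables as
$$T_k,\ T_{k-1}\setminus T_k,\ \dots,\ T_0\setminus T_1,$$
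with each block in numerical order. The candidates are the complete DAGs of these orders. Each realizes every positive distribution. By Lemma 14, there is a distribution $P$ at which the strategy succeeds on all of them.

The answer to an intervention on $X$ is the product, over $v\notin X$, of the conditional probability of $v$ given its predecessors. If an initial segment lies inside $X$ or is disjoint from $X$, this product does not depend on the order within that segment.

At the $i$-th intervention, an adversary chooses a half $T_i$ of $T_{i-1}$ that lies inside the target set or is disjoint from it. All candidates whose chain begins with $T_0,\dots,T_i$ then give the same first $i$ answers. For $i<k$ there are at least two such candidates. ∎

### 5.4 Optimality

**Theorem 22 (Lower Bounds).** Over sets of at most $m\ge2$ candidates, the worst-case number of single-valued interventions is at least:

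1. $2(m-1)$, without restrictions;
2. $\lfloor\log\log m\rfloor-1$, without hidden confounders;
3. $\Omega(\min\{m,\ h+\log p+\log\log m\})$, with at most $h\ge1$ bidirected edges per candidate and at most $p\le m$ patterns;
4. $\Omega(\min\{m,\ \delta^2+\delta\log m\})$, with patterns of maximum degree at most $\delta\ge1$.

*Proof:* Statements 1 and 2 are Lemmas 17 and 21. Lemma 21 with $k=1$ also shows that the worst case is always at least 1, so additive constants may be ignored below.

For 3, apply Lemma 18 with the largest $s$ such that $\binom{2s}2\le h$, and with $k=\min\{m-1,s^2\}$. This gives $\Omega(\min\{m,h\})$. Lemmas 20 and 21 give $\Omega(\log p)$ and $\Omega(\log\log m)$. The largest of the three bounds is at least a third of their sum.

For 4, Lemma 18 with $s=\lceil\delta/2\rceil$ gives $\Omega(\min\{m,\delta^2\})$. If $m<(2\delta)^{20}$, then $\delta\log m=O(\delta^2)$ and this suffices. Otherwise combine it with Lemma 19. ∎

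## 6 Conclusions

### 6.1 Conclusions

The number of interventions needed to choose among $m$ causal graphs is governed by hidden confounding. In the worst case it is doubly logarithmic without confounders, logarithmic with boundedly many confounders per variable, and exactly $2(m-1)$ without restrictions. Using more than one value per variable does not improve any of these rates.

### 6.2 Future Work

We have assumed exact distributions and have charged every intervention equally. Finite-sample versions will need a quantitative form of genericity. It also remains to determine how these bounds change when the size of an intervention is limited, or under the general cost functions of ALCAM.
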